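# Identifying Population Means from Randomly Timed Data Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated requests for data reveal how late respondents differ from early ones, but conclusions about the whole population rest on an assumed functional form. We show that randomizing the dates of requests makes a functional form true. If each subject's behavior is triggered by sets of at most $K$ requests and each date is used with probability $s$, outcomes follow a geometric mixture in $s^K$ exactly. This holds even when availability and answers change over time and subjects delay, forget, or opt out. When every subject can be reached on a calendar of $T$ dates, order $T^{K/(K+1)}$ requests per subject are necessary and sufficient to identify the population mean up to a fixed small error. We also find the minimax estimation rate over all adaptive designs and derive sharp bounds from a two-arm experiment.

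## 1 Introduction

Statistical agencies, pollsters, and experimenters send reminders to people who have not answered them. Cost and courtesy limit the number of reminders, so data collection ends while many people who could have been reached are still missing. The quantity of interest is usually an average that includes those people.

Harris, Eckhardt, and Goldfarb (2024), building on Behaghel et al. (2015) and Dutz et al. (2021), show that accumulated requests identify the average response of the compliers with each request. Two difficulties remain. First, their argument needs willingness to respond and average answers to be stable over time, and they point out that randomizing the number of requests, as in DiNardo et al. (2021), does not remove this need. Second, moving from compliers to the population requires a parametric model such as that of Heckman (1979), or else bounds such as those of Manski (1990), which are wide when response rates are low. Our insight is that randomizing the *dates* of requests addresses both difficulties, because it restricts the shape of the curve that must be extrapolated.

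The callback literature obtains such restrictions by assumption. Alho (1990) and Miao et al. (2025) assume that the outcome shifts the odds of response equally at different calls. Deming (1953), Drew and Fuller (1980), and Greenshtein and Ritov (2026) assume that each subject answers every call independently with a fixed personal probability, which gives a mixture of geometric distributions. We derive a geometric mixture from the design, for subjects who behave nothing like this. Our behavioral assumption limits only how many requests can act jointly to produce an outcome. Related work on network experiments extrapolates in a treatment probability by assuming that outcomes are close to polynomials of low degree (Cortez, Eichhorn, and Yu, 2022; Loomba and Eckles, 2026). Here the degree can be $T$ even when $K=1$.

Our main results are two theorems. Theorem 1 establishes the geometric mixture and shows that it exhausts the model's implications for the response curve as the calendar grows. Theorem 2 determines what can be learned from $N$ subjects who receive at most $r\le T/2$ requests each. For fixed $K$, the smallest worst-case error for the population mean, over all designs and estimators, is

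$$
\exp\Big\{-\Theta\Big((r/T)^K\min\{r,\log N\}\Big)\Big\}
$$

up to constant factors. The mean can therefore be estimated uniformly consistently even when the worst-case response rate tends to zero. The sample sizes required for distant extrapolation are very large, and the theorem shows that no method avoids them. When $r/T$ converges and $r$ grows faster than $\log N$, we also obtain the exact exponent of $N$.

For $K=1$ and stable answers, the resulting threshold $r\asymp\sqrt T$ is that of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial, and Samorodnitsky, 1996), and the factor $\log N$ parallels the prediction of unseen species (Orlitsky, Suresh, and Wu, 2016). Our use of analytic functions for statistical bounds follows Moitra and Saks (2013) and Polyanskiy, Suresh, and Wu (2017). The exponent $K/(K+1)$ also occurs, in a different problem, in the quantum algorithm of Ambainis (2007). The step that lets us handle interacting requests is Lemma 1, a complete monotonicity property of reliability polynomials. It is in the spirit of the shape restrictions of Birnbaum, Esary, and Marshall (1966), and to our knowledge it is new.

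In Section 3, we apply Theorem 1 to an experiment with two request intensities. The resulting bounds have a closed form, allow for subjects who would never respond, and lie strictly inside the usual instrumental variables bounds.

## 2 Correcting Nonresponse With Randomly Timed Requests

We draw $N$ subjects independently from a population and follow them over the dates $[T]=\{1,\dots,T\}$. Subject $i$ has a *requested variable* $Y_i^*\in[0,1]$. A *schedule* $A\subseteq[T]$ gives the dates on which requests are intended. Under schedule $A$, the subject's *outcome* at the end of data collection is

$$
O_i(A)=\big(\hat S_i(A),\hat Y_i(A)\big).
$$

Here $\hat S_i(A)\in\{0,1\}$ indicates a response, and $\hat Y_i(A)\in[0,1]$ is the answer given, set to zero for nonrespondents. Any randomness in behavior is included in the draw of the subject. Subjects respond at most once, and what they do by date $t$ depends only on requests up to $t$. Requests can thus be stopped after a response without changing the outcome.

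### 2.1 Modeling Response Behavior

We describe a subject by an ordered list

$$
(E_{i1},o_{i1}),\ (E_{i2},o_{i2}),\ \dots,\ (E_{in_i},o_{in_i}),\qquad E_{in_i}=\varnothing .
$$

Each *trigger* $E_{il}\subseteq[T]$ is a set of dates, and each $o_{il}$ is an outcome. The subject's outcome is that of the first trigger contained in the schedule:

$$
O_i(A)=o_{il},\qquad l=\min\{j:E_{ij}\subseteq A\}. \tag{1}
$$

This is a decision list (Rivest, 1987) whose conditions require only the presence of requests. It imposes no restriction by itself, since any behavior is obtained by listing all schedules in decreasing order of size. What matters is the size of the triggers, and many kinds of behavior need only small ones.

A *counting subject* notices requests only on a personal set of dates $D_i$. The outcome is an arbitrary function of the first $K$ noticed dates, or of all of them if there are fewer than $K$. To obtain (1), list the subsets $E\subseteq D_i$ of size at most $K$ in decreasing order of $\sum_{t\in E}2^{-t}$. Such a subject may respond after a delay and may give an answer that depends on the date and on the requests noticed. The threshold model of Harris et al. (2024) has $D_i=[T]$, with $K$ the largest finite threshold. The geometric callback model has $K=1$, with dates included in $D_i$ independently at a personal rate.

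Subjects may also forget. Someone who responds only when two requests arrive within a week has triggers of size two, listed in order of completion. Requests may deter response as well, since a pair of consecutive dates can be a trigger whose outcome is to opt out.

### 2.2 Population Mean Identification Assumptions

Our first condition is under the control of the data collector.

**Condition 1 (Random Timing):** Subject $i$ is assigned an *intensity* $s_i\in(0,1]$. Given $s_i$, each date enters the schedule $A_i$ independently with probability $s_i$. The pair $(s_i,A_i)$ is independent of the subject's characteristics.

The next condition is our substantive restriction on behavior.

**Condition 2 (Bounded Triggers):** Every subject has a list (1) in which each trigger contains at most $K$ dates.

The lists are unobserved. They may be of any length and may depend on $Y_i^*$ in any way. In particular, we assume no stationarity over dates, no monotonicity in requests, and no exclusion restriction.

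Let $\mu$ be the population average of the answer in $o_{i1}$, which is the outcome the list assigns when every date is used. Our results concern $\mu$, and the following condition equates it with the mean of the requested variable.

**Condition 3 (Accurate Aggregate Reach):** The outcome $o_{i1}$ is a response for every subject, and $\mu=\mathbb E[Y_i^*]$.

Some condition of this kind is unavoidable, since requests cannot reveal the answers of people who would never give them. Accuracy is required only on average and only for the first entry of each list. Answers under other entries may be systematically wrong.

For some results we add that answers are always accurate and that requests never deter response. Availability may still vary arbitrarily over time.

**Condition 4 (Stable Responses):** The last entry of each list has outcome $(0,0)$. Every other entry has a nonempty trigger and outcome $(1,Y_i^*)$.

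### 2.3 Geometric Representation Proof

Our first result describes how outcomes can depend on intensity.

**Theorem 1:** *Suppose that Conditions 1 and 2 hold, and write $u=s^K$.*

*(a) For each subject there are probability distributions $\nu_{i0},\nu_{i1},\dots$ on outcomes, with $\nu_{i0}$ the point mass at $o_{i1}$, such that for every $s\in(0,1]$ the outcome at intensity $s$ has distribution*

$$
\sum_{m=0}^\infty u(1-u)^m\,\nu_{im}. \tag{2}
$$

*(b) If Condition 4 also holds, there is a latent variable $M_i\in\{0,1,2,\dots\}$, equal to zero exactly for subjects who respond to no schedule, such that for every $s\in(0,1]$ and every Borel set $\mathcal B$,*

$$
\Pr(\hat S_i=1,\ \hat Y_i\in\mathcal B\mid s_i=s)=\mathbb E\Big[1(Y_i^*\in\mathcal B)\big(1-(1-u)^{M_i}\big)\Big]. \tag{3}
$$

*(c) Conversely, let $n\le T/K$. Every sequence $\nu_0,\nu_1,\dots$ that is constant from index $n$ onward arises as the population average in (2). Every joint distribution of $(Y_i^*,M_i)$ with $M_i\le n$ arises in (3).*

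Part (b) says that a subject with any pattern of overlapping triggers responds to intensity exactly as if they had a random number of disjoint triggers of size $K$. For example, a subject who needs any two of three particular dates fails to respond with probability

$$
1-3s^2+2s^3=\tfrac34(1-s^2)^2+\tfrac18(1-s^2)^3+\cdots .
$$

The following lemma shows that the coefficients of such an expansion are never negative. For a finite list $H$ of subsets of $[T]$, let $Q_H(s)$ be the probability that a schedule of intensity $s$ contains no member of $H$.

**Lemma 1:** *If every member of $H$ has at most $K$ elements, then $q_H(z)=Q_H\big((1-z)^{1/K}\big)$ is analytic on $|z|<1$ and has nonnegative Taylor coefficients at zero.*

*Proof.* Analyticity holds because $Q_H$ is a polynomial. Write $H=(E_1,\dots,E_n)$. If each date is given its own inclusion probability, $Q_H$ is affine in each of these probabilities. The chain rule then gives the formula of Russo (1981),

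$$
-Q_H'(s)=\sum_{t=1}^T\Pr\big(A\setminus\{t\}\text{ contains no member of }H,\ A\cup\{t\}\text{ contains one}\big).
$$

Partition the event for date $t$ according to the first index $l$ with $E_l\subseteq A\cup\{t\}$. Necessarily $t\in E_l$. The part with index $l$ occurs exactly when $E_l\setminus\{t\}\subseteq A$ and $A$ contains no member of

$$
H_{l,t}=\big(E_j\setminus E_l:\ j<l\ \text{ or }\ t\notin E_j\big).
$$

Indeed, given $E_l\setminus\{t\}\subseteq A$, avoiding the sets with $j<l$ makes $l$ the first index. Avoiding those with $t\notin E_j$ makes $A\setminus\{t\}$ free of members of $H$. The members of $H_{l,t}$ are disjoint from $E_l$, so independence across dates gives

$$
-Q_H'(s)=\sum_{l=1}^n\sum_{t\in E_l}s^{|E_l|-1}Q_{H_{l,t}}(s).
$$

Substituting $s=(1-z)^{1/K}$, we obtain

$$
q_H'(z)=\frac1K\sum_{l=1}^n\sum_{t\in E_l}(1-z)^{|E_l|/K-1}\,q_{H_{l,t}}(z). \tag{4}
$$

Since $|E_l|\le K$, each factor $(1-z)^{|E_l|/K-1}$ has nonnegative Taylor coefficients. Each $H_{l,t}$ again consists of sets with at most $K$ elements.

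We now induct on the index of the coefficient, for all such lists simultaneously. The constant coefficient is $Q_H(1)\ge0$. If the coefficients of index at most $m$ are nonnegative for every list, (4) shows that the coefficient of index $m+1$ is nonnegative for every list. ∎

*Proof of Theorem 1.* Fix a subject, suppress $i$, and put $z=1-u$. Entry $l$ determines the outcome with probability $s^{|E_l|}Q_{H_l}(s)$, where $H_l=(E_j\setminus E_l:j<l)$. By Lemma 1,

$$
s^{|E_l|}Q_{H_l}(s)=u\,(1-z)^{|E_l|/K-1}q_{H_l}(z)=u\sum_{m\ge0}\omega_{lm}z^m
$$

with all $\omega_{lm}\ge0$. These probabilities sum over $l$ to $1=u\sum_m z^m$, so $\sum_l\omega_{lm}=1$ for every $m$. Let $\nu_m$ put mass $\omega_{lm}$ on $o_l$. This gives (2), and setting $s=1$ shows that $\nu_0$ is the point mass at $o_1$.

For (b), let $H$ consist of the subject's nonempty triggers. The subject fails to respond with probability $q_H(z)$. The coefficients of $q_H$ are nonnegative, and by monotone convergence as $z\uparrow1$ they sum to $Q_H(0)=1$. Take them as the distribution of $M_i$ given the subject. The mass at zero is $Q_H(1)$, which equals one if $H$ is empty and zero otherwise. Averaging over subjects gives (3).

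For (c), take $n$ disjoint blocks of $K$ consecutive dates as triggers, in calendar order, followed by the empty trigger. Draw their outcomes from $\nu_0,\dots,\nu_n$. Block $m+1$ is the first one contained in the schedule with probability $u(1-u)^m$. No block is contained in it with probability $(1-u)^n=\sum_{m\ge n}u(1-u)^m$. This yields (2). To obtain (3), give each subject the first $M_i$ blocks as triggers for the answer $Y_i^*$. ∎

### 2.4 Population Mean Identification Proof

Suppose that no subject may be sent more than $r<T$ requests. A *design* is any rule for sending requests that respects this cap. It need not satisfy Condition 1. It may be randomized and may adapt to everything observed so far, including all subjects' answers and response dates. Define the minimax error

$$
\mathcal R=\inf_{\text{design},\ \hat\mu}\ \sup\ \mathbb E\,|\hat\mu-\mu|,
$$

where the supremum is over populations satisfying Conditions 2 and 3. Also let

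$$
\gamma(u)=\frac1\pi\arcsin\frac{u}{2-u}.
$$

**Theorem 2:** *(a) There are absolute constants $c,C>0$ such that, whenever $1\le K\le r\le T/2$ and $N\ge2$,*

$$
\frac{e^{-4x}}{144}\le\mathcal R\le Ce^{-cx/K^2},\qquad x=\Big(\frac rT\Big)^K\min\{r,\log N\}.
$$

*Moreover, there are two populations that give the same distribution of data under every design and whose means differ by at least $\frac1{18}\exp(-4r^{K+1}/T^K)$.*

*(b) Fix $K$, and let $N\to\infty$ with $r/T\to\rho_0\in(0,1)$ and $r/\log N\to\infty$. Then*

$$
\mathcal R=N^{-\gamma(\rho_0^K)+o(1)}.
$$

*This rate is attained by a design and an estimator that do not use the value of $K$.*

*All the lower bounds continue to hold if Condition 4 is imposed.*

For fixed $K$ and $r\le T/2$, uniformly consistent estimation is therefore possible if and only if

$$
r/T^{K/(K+1)}\to\infty\qquad\text{and}\qquad (r/T)^K\log N\to\infty .
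$$

The first requirement concerns identification and the second concerns sampling error. Because the lower bounds hold under Condition 4, allowing time-varying answers and deterrent requests does not worsen these rates.

The upper bounds extrapolate the *response curve* $\theta(u)=\mathbb E[\hat Y_i\mid s_i=u^{1/K}]$ defined under Condition 1. By Theorem 1,

$$
\theta(u)=u\sum_{m\ge0}\mu_m(1-u)^m,\qquad \mu_m\in[0,1],\quad \mu_0=\mu .
$$

Thus $\theta(1)=\mu$, and $\theta$ extends to the complex disc $|1-u|<1$ with $|\theta(u)|\le|u|/(1-|1-u|)$. This bound does not involve $T$. The next lemma, a continuation formula of Carleman type (see Aizenberg, 1993), turns it into explicit weights. Its proof is in Appendix A.

**Lemma 2:** *Let $d\ge1$ be an integer, and let $\theta$ be analytic on $|1-u|<1$ with $|\theta(u)|\le\big(|u|/(1-|1-u|)\big)^d$. For $\bar u\in(0,1)$, $\beta>0$, and $\eta\in(0,1/2]$, put $\bar v=2/\bar u-1$, $b=(1-\eta)/(\bar v-\eta)$, and*

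$$
W(u)=\frac{e^{\beta\arccos b}}{\pi}\,\frac{u^d}{1-u}\,\sin\Big(\beta\operatorname{arccosh}\frac{2/u-1-\eta}{\bar v-\eta}\Big).
$$

*Then*

$$
\Big|\theta(1)-\int_0^{\bar u}W(u)\theta(u)\,du\Big|\le2(2/\eta)^d\,e^{-\beta\arcsin b}.
$$

*Proof of Theorem 2.* We prove the upper bounds here and the lower bounds in Appendix B.

For $\rho\in(0,1)$, draw $s_i$ uniformly from $(0,\rho)$ and draw $A_i$ as in Condition 1, independently across subjects. Use only the first $r$ dates of $A_i$. Given $s_i$, this truncation binds with probability at most $\varepsilon=\Pr(\mathrm{Bin}(T,\rho)>r)$. Choose $\delta\in(0,1)$ with $\delta\ge\max\{\varepsilon,N^{-1/2}\}$, and apply Lemma 2 with $d=1$ and

$$
\bar u=\rho^K,\qquad a=\frac{\bar u}{2-\bar u},\qquad \beta=\frac2\pi\log\frac1\delta,\qquad \eta=\frac1{2+a\beta}.
$$

Our estimator is

$$
\hat\mu=\frac1N\sum_{i=1}^N w(s_i)\hat Y_i,\qquad w(s)=\rho Ks^{K-1}W(s^K). \tag{5}
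$$

Without truncation its expectation would be $\int_0^{\bar u}W\theta$. Since $K\rho^{K-1}(1-\rho)\le1-\rho^K$,

$$
\|w\|_\infty\le\frac{e^{\beta\arccos b}}{1-\rho}=\frac{e^{-\beta\arcsin b}}{\delta(1-\rho)}.
$$

Truncation adds at most $\varepsilon\|w\|_\infty$ to the bias. Hence

$$
|\mathbb E\hat\mu-\mu|+\frac{\|w\|_\infty}{\sqrt N}\le\Big(\frac4\eta+\frac2{1-\rho}\Big)e^{-\beta\arcsin b}.
$$

We have $a(1-\eta)\le b\le a\le\rho$ and $a\beta\eta\le1$. The mean value theorem therefore gives $\beta\arcsin b\ge\beta\arcsin a-(1-\rho^2)^{-1/2}$. With $C_\rho=10\exp\{(1-\rho^2)^{-1/2}\}/(1-\rho)$, it follows that

$$
\mathbb E|\hat\mu-\mu|\le|\mathbb E\hat\mu-\mu|+\frac{\|w\|_\infty}{\sqrt N}\le h_K:=C_\rho(1+a\beta)\,e^{-\beta\arcsin a}. \tag{6}
$$

For (a), take $\rho=Kr/((K+1)T)\le1/2$. Then $T\rho\ge r/2$ and $r=(1+1/K)T\rho$, so the Chernoff bound gives $\varepsilon\le e^{-r/(6K^2)}$. We may thus take $\delta=\exp\{-\min\{r,\log N\}/(6K^2)\}$. Since $a\ge\rho^K/2\ge(r/T)^K/(2e)$, we have $a\beta\ge x/(6e\pi K^2)$. The claim follows from $h_K\le2C_{1/2}e^{-a\beta/2}$.

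For (b), take $\rho=r/T-\sqrt{(\log N)/T}$, which converges to $\rho_0$. Hoeffding's inequality gives $\varepsilon\le N^{-2}$, so we may take $\delta=N^{-1/2}$. Then

$$
h_K=O(\log N)\,N^{-\gamma(\rho^K)}=N^{-\gamma(\rho_0^K)+o(1)}.
$$

This design does not depend on $K$. To remove $K$ from the estimator, compute (5) and (6) for each candidate value $j=1,\dots,T$ and form the intervals

$$
I_j=[\hat\mu_j-\tau_jh_j,\ \hat\mu_j+\tau_jh_j],\qquad \tau_j=\sqrt{2\log(4j^2N)}\ge1 .
$$

Condition 2 holds with $j$ in place of $K$ for every $j\ge K$. For these $j$, (6) and Hoeffding's inequality give $\Pr(\mu\notin I_j)\le1/(2j^2N)$. Find the smallest $j$ for which $I_j\cap\dots\cap I_T$ is nonempty, and report the midpoint of that intersection, clipped to $[0,1]$. With probability at least $1-1/N$, all of $I_K,\dots,I_T$ contain $\mu$. The selected index is then at most $K$, so the midpoint lies in $I_K$. The expected error is at most $2\tau_Kh_K+1/N$. ∎

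### 2.5 Practical Considerations

#### 2.5.1 Sensitivity to Response Behavior

The rates in Theorem 2 deteriorate quickly with $K$. When half of the dates may be used, the exponent is about $0.108$ for $K=1$ and $0.046$ for $K=2$. This deterioration does not occur for subjects who simply need several reminders.

**Proposition 1:** *Suppose that every subject is a counting subject, with $K$ fixed and known. Then the minimax error obeys the bounds of Theorem 2(a) with $x=(r/T)\min\{r,\log N\}$ and constants depending on $K$. In the setting of Theorem 2(b), it is $N^{-\gamma(\rho_0)+o(1)}$.*

*Proof.* For a given subject, the set of noticed dates that determines the outcome equals $E$ with probability $s^{|E|}(1-s)^{n(E)}$. Here $n(E)$ counts the dates of $D_i$ that must go unused. For complex $s$ with $|1-s|<1$, put $\sigma=1-|1-s|\le|s|$. Then

$$
\sum_E|s|^{|E|}|1-s|^{n(E)}\le\Big(\frac{|s|}\sigma\Big)^K\sum_E\sigma^{|E|}(1-\sigma)^{n(E)}=\Big(\frac{|s|}\sigma\Big)^K .
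$$

Lemma 2 therefore applies to the mean response as a function of $u=s$, with $d=K$ and $\bar u=\rho$. Using the weights $w(s)=\rho W(s)$, the argument for (6) gives the bound $4^KC_\rho(1+a\beta)^Ke^{-\beta\arcsin a}$ with $a=\rho/(2-\rho)$. Choose $\rho$ and $\delta$ as in the case $K=1$. The lower bounds for $K=1$ apply because the subjects in that construction are counting subjects. ∎

Order $\sqrt T$ requests thus suffice when a model with bounded response thresholds is extended to allow arbitrary availability and time-varying answers.

Small violations of Condition 2 can also be accommodated. Suppose that a share $\varepsilon'$ of subjects violates it. Replacing them with subjects who never respond changes the response curve and $\mu$ by at most $\varepsilon'$. The error of (5) is then at most $h_K+\varepsilon'$, provided that $\delta$ is also chosen to be at least $\varepsilon+\varepsilon'$.

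Condition 2 has testable implications. By (2), the probability of any set of outcomes, divided by $u$, is nonincreasing and convex in $u$. Data can therefore reject a value of $K$ as too small.

The proof of (6) does not use Condition 3, and it applies equally to $\hat S_i$. Under Condition 4, we can therefore estimate both the share $\mu_S$ of subjects who would respond to some schedule and their contribution $\mu$ to the mean. The population mean lies in $[\mu,\mu+1-\mu_S]$, whose width is the share who would never respond.

#### 2.5.2 Sensitivity to the Request Design

Varying the dates is essential. If only the number of requests is randomized along a fixed set of $r$ dates, subjects who are available only on other dates are never observed. The worst-case error is then $1/2$ at every sample size.

The cap is also essential to the problem. With a limit only on average effort, one could pursue a small subsample exhaustively, as in Hansen and Hurwitz (1946). Under a cap, the lists need to describe actual behavior only for schedules of at most $r$ dates. Our results are unaffected if a longer campaign would have driven subjects away.

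## 3 Application: Sharp Bounds From Two Request Intensities

Theorem 1 is useful even when point estimation is too imprecise. Let $Y_i^*$ be binary and assume Conditions 1, 2, and 4, allowing for subjects who never respond. Fix $u\in(0,1)$ and assign two intensities with

$$
s_1^K=u,\qquad s_2^K=1-(1-u)^2 .
$$

Let $F_j(y)$ be the probability that a subject in arm $j$ responds with answer $y$. Using intensity only as an instrument gives the Manski bounds $[F_2(1),\,1-F_2(0)]$.

Put $p_m=1-(1-u)^m$ and $V(y)=2F_1(y)-F_2(y)$. Equation (3) gives

$$
F_1(y)=\mathbb E[1(Y_i^*=y)\,p_{M_i}],\qquad V(y)=\mathbb E[1(Y_i^*=y)\,p_{M_i}^2]. \tag{7}
$$

Suppose that $F_1(y)>0$ for both answers. Then $V(y)/F_1(y)\in[p_1,1)$, so there is a unique $m=m(y)\ge1$ with $p_m\le V(y)/F_1(y)<p_{m+1}$. Define

$$
L(y)=\frac{(p_m+p_{m+1})F_1(y)-V(y)}{p_mp_{m+1}}. \tag{8}
$$

**Theorem 3:** *Under these conditions,*

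$$
F_2(1)<L(1)\le\mathbb E[Y_i^*]\le1-L(0)<1-F_2(0).
$$

*If $T\ge K(m(y)+1)$ for both $y$, every value in $[L(1),1-L(0)]$ is the mean of a population that satisfies the conditions and has the same four probabilities $F_j(y)$.*

*Proof.* Since $M_i$ is an integer, $(p_{M_i}-p_m)(p_{M_i}-p_{m+1})\ge0$. Taking expectations on the event $Y_i^*=y$ and using (7) gives $\Pr(Y_i^*=y)\ge L(y)$.

Next, give $(Y_i^*,M_i)=(y,m)$ and $(y,m+1)$ the respective masses

$$
\frac{p_{m+1}F_1(y)-V(y)}{p_m(p_{m+1}-p_m)}\qquad\text{and}\qquad\frac{V(y)-p_mF_1(y)}{p_{m+1}(p_{m+1}-p_m)}.
$$

These masses are nonnegative, reproduce both moments in (7), and sum to $L(y)$. The probability $F_2(y)$ weights them by numbers $2p-p^2<1$, so $F_2(y)<L(y)$. Assign the remaining mass $1-L(0)-L(1)\ge0$ to $M_i=0$ and divide it arbitrarily between the two answers. Theorem 1(c) supplies a population with this distribution. ∎

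By the Cauchy–Schwarz inequality, $L(y)\ge F_1(y)^2/V(y)$. The right side is the two-catch formula of Seber and Le Cren (1967), and its use as a lower bound under heterogeneity parallels Chao (1987). Theorem 1 makes such reasoning valid without a constant capture probability for each subject.

Table 1 illustrates the bounds in a hypothetical population with $K=2$ and $u=0.1$. Forty percent of subjects have $Y_i^*=1$, divided equally between $M_i=2$ and $M_i=4$. The others are divided equally between $M_i=1$ and $M_i=3$.

**Table 1: Bounds on a Population Mean of 0.400**

| Quantity | Value |
|---|---|
| Intensities, arms 1 and 2 | 0.316, 0.436 |
| Response rates, arms 1 and 2 | 0.218, 0.380 |
| Respondent means, arms 1 and 2 | 0.490, 0.480 |
| Manski bounds | [0.183, 0.802] |
| Theorem 3 bounds | [0.373, 0.490] |

*Notes:* Entries are population quantities computed from (3) and (8).

The proof shows that (8) is a valid lower bound for every fixed $m\ge1$. It is linear in two proportions, so conventional root-$N$ inference applies when $m$ is chosen in advance. With 50,000 subjects per arm and the values of $m$ used in Table 1, the two endpoints have standard errors of 0.028 and 0.054.

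## 4 Conclusion

Using requests to learn about a population has required assumptions about how behavior varies with time and about how nonrespondents resemble respondents. We have shown that random timing and a bound on the number of requests that act jointly can replace both, for subjects who could be reached at all. The response curve then has an exact geometric form, and order $T^{K/(K+1)}$ requests reveal, up to a fixed small error, what all $T$ would have found.

Our lower bounds show what this approach costs. Extrapolating to a calendar $T/r$ times longer than the cap requires a sample that is exponential in $(T/r)^K$ in the worst case, under any design. A correction that guarantees greater precision must obtain it from further assumptions.

## Appendix A: The Extrapolation Formula

Here we prove Lemma 2. The substitution $u=2/(v+1)$ maps the half-plane $\operatorname{Re}v>0$ onto the disc $|1-u|<1$. It sends $v=1$ to $u=1$ and $[\bar v,\infty)$ to $(0,\bar u]$. Moreover,

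$$
\frac{|u|}{1-|1-u|}=\frac{|v+1|+|v-1|}{2\operatorname{Re}v}\le\frac{|v+1|}{\operatorname{Re}v}.
$$

Hence $G(v)=u^{d+1}\theta(u)$ satisfies $G(1)=\theta(1)$ and

$$
|G(v)|\le\frac{2^{d+1}}{\eta^d\,|v+1|}\qquad\text{for }\operatorname{Re}v\ge\eta .
$$

On the slit half-plane $\Omega=\{\operatorname{Re}v>\eta\}\setminus[\bar v,\infty)$, define

$$
\Psi(v)=\exp\Big(\beta\arcsin\frac{v-\eta}{\bar v-\eta}\Big)
$$

using the principal branch. This function is analytic and bounded on $\Omega$. It has modulus one on the line $\operatorname{Re}v=\eta$, and $\Psi(1)=e^{\beta\arcsin b}$. Its limits on the upper and lower sides of the slit are $e^{\beta\pi/2\pm i\varphi(v)}$, where $\varphi(v)=\beta\operatorname{arccosh}\frac{v-\eta}{\bar v-\eta}$.

Apply Cauchy's formula to $G\Psi$ at $1\in\Omega$. The integrand is $O(|v|^{-2})$, so large arcs contribute nothing in the limit. We obtain

$$
\theta(1)\Psi(1)=\frac{e^{\beta\pi/2}}\pi\int_{\bar v}^\infty\frac{G(v)\sin\varphi(v)}{v-1}\,dv+Z,
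$$

where $Z$ is the contribution of the line $v=\eta+iy$. On that line $|v+1||v-1|\ge(1-\eta)^2+y^2$, so

$$
|Z|\le\frac{2^{d+1}}{2\pi\eta^d}\int_{-\infty}^\infty\frac{dy}{(1-\eta)^2+y^2}=\frac{(2/\eta)^d}{1-\eta}\le2(2/\eta)^d .
$$

Finally, $v-1=2(1-u)/u$ and $|dv|=2u^{-2}du$, so the integral along the slit equals

$$
\int_0^{\bar u}\frac{u^d}{1-u}\,\theta(u)\sin\varphi(2/u-1)\,du .
$$

Dividing by $\Psi(1)$ and using $\pi/2-\arcsin b=\arccos b$ proves the lemma. ∎

## Appendix B: Lower Bounds for All Designs

Here we complete the proof of Theorem 2. Assume $K\le r<T$, and put

$$
z_j=1-\binom jK\Big/\binom TK,\qquad \bar u=(r/T)^K .
$$

Then $0\le1-z_j\le\bar u$ for $j\le r$. We first convert an analytic function into a pair of populations, following the two-point approach of Polyanskiy et al. (2017).

**Lemma 3:** *Let $f(z)=\sum_m c_mz^m$ have real coefficients and satisfy $|f(z)|\le|1-z|^2$ and $|f'(z)|\le\Lambda$ on $|z|<1$. Put $B=1+2\Lambda$. Suppose that either*

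*(i) $f(z_j)=0$ for $K\le j\le r$, or*

*(ii) $|f'|\le B/(2\sqrt N)$ on $[z_r,1)$.*

*Then $\mathcal R\ge|f(0)|/(8B)$, even under Condition 4. In case (i), two populations satisfying Conditions 2–4 have means that differ by $|f(0)|/(2B)$ and give the same distribution of data under every design.*

*Proof.* Parseval's identity gives $\sum_m m^2c_m^2\le\Lambda^2$. By Cauchy–Schwarz, $\sum_m|c_m|\le1+\pi\Lambda/\sqrt6\le B$. Thus $f$ is continuous on the closed disc, and $f(1)=0$.

Define populations $P_+$ and $P_-$ as follows. For each $m\ge1$, with probability $|c_m|/(2B)$ a subject has $m$ triggers and $Y^*=(1\pm\operatorname{sign}c_m)/2$. With the remaining probability, which is at least $1/2$, the subject has one trigger and $Y^*$ is a fair coin. Triggers are drawn independently and uniformly from the $K$-element subsets of $[T]$. The subject reports $Y^*$ as soon as a trigger is completed. Conditions 2–4 hold, and the means differ by

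$$
\frac1{2B}\Big|\sum_{m\ge1}c_m\Big|=\frac{|f(0)|}{2B}.
$$

A subject with $m$ triggers ignores any given $j$ dates with probability $z_j^m$, whichever dates they are. Let $J$ be an auxiliary variable with $\Pr(J>j\mid m,Y^*)=z_j^m$.

Fix the design's random seed. The probability of any complete history consistent with the design is then a product over subjects. The factor is $\Pr(J=j,Y^*=y)$ for a subject who answered $y$ at their $j$th request, and $\Pr(J>j)$ for one who ignored $j$ requests. The same law results from running the design on subjects who simply answer their $J$th request. Hence the data from any design can be simulated from $N$ independent copies of $(J,Y^*)$, with the pair censored when $J>r$.

The censoring probability is the same under both populations, and cells with $j<K$ have probability zero. For $K\le j\le r$, the probabilities of the cell $(j,y)$ differ by

$$
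\pm\frac{f(z_{j-1})-f(z_j)}{2B},
$$

and each is at least $(z_{j-1}-z_j)/4$. In case (i), the two laws coincide. In case (ii), their chi-squared divergence is at most

$$
\frac2{B^2}\sum_{j=K}^r\frac{\big(f(z_{j-1})-f(z_j)\big)^2}{z_{j-1}-z_j}\le\frac1{2N}.
$$

The Kullback–Leibler divergence for $N$ subjects is then at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For two populations with mean difference $\Delta$ and total variation distance $\mathrm{TV}$, the expected absolute errors of any estimator sum to at least $\Delta(1-\mathrm{TV})$. The larger of the two is therefore at least $|f(0)|/(8B)$. ∎

### B.1 The Limit Imposed by the Cap

Let $r\le T/2$ and $x_1=r\bar u$, and take

$$
f(z)=(1-z)^2\prod_{j=K}^r\frac{z_j-z}{1-z_jz}.
$$

Each factor in the product has modulus at most one on the disc, and its derivative has modulus $(1-z_j^2)/|1-z_jz|^2$. Also,

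$$
|1-z|\le|1-z_jz|+(1-z_j)\le2|1-z_jz|.
$$

It follows that $|f'|\le4+8\sum_j(1-z_j)\le4+8x_1$, so we may take $B=9+16x_1\le9e^{2x_1}$. Since $1-z_j\le1/2$, we have $f(0)=\prod_jz_j\ge e^{-2x_1}$.

Case (i) of Lemma 3 gives indistinguishable populations whose means differ by at least $e^{-4x_1}/18$. It also gives

$$
\mathcal R\ge e^{-4x_1}/72. \tag{B.1}
$$

### B.2 The Limit Imposed by the Sample Size

Put $\lambda=\log N$, $a=\bar u/(2-\bar u)$, and

$$
\beta=\frac{\lambda+4\log(1+\lambda)}\pi\le\min\Big\{1+\lambda,\ \frac{5\lambda}\pi\Big\}.
$$

The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane, identifying only $\zeta$ and $-\zeta$. Since $\cosh$ is even, the equation $g(\cos\zeta)=\cosh(\beta\zeta)$ defines an analytic function $g$ on that half-plane. It is real on the positive axis and satisfies $|g|\le e^{\beta\pi/2}$.

Its derivative is $g'(\cos\zeta)=-\beta\sinh(\beta\zeta)/\sin\zeta$. This tends to zero as $|\operatorname{Im}\zeta|\to\infty$, and $|\sin\zeta|\ge1$ on the edges of the strip. The maximum principle therefore gives $|g'|\le\beta e^{\beta\pi/2}$. For real $v\ge1$, the corresponding $\zeta$ is imaginary, so $|g(v)|\le1$ and $|g'(v)|\le\beta^2$.

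Now take

$$
f(z)=e^{-\beta\pi/2}(1-z)^2g(v),\qquad v=a\,\frac{1+z}{1-z}.
$$

Then $|f(z)|\le|1-z|^2$ and

$$
f'(z)=e^{-\beta\pi/2}\big(2a\,g'(v)-2(1-z)g(v)\big).
$$

Thus $|f'|\le4+2a\beta$ on the disc, and we may take $B=9+4a\beta$. For $z\in[1-\bar u,1)$ we have $v\ge1$, so

$$
|f'(z)|\le2(1+\beta^2)e^{-\beta\pi/2}=\frac{2(1+\beta^2)}{(1+\lambda)^2\sqrt N}\le\frac4{\sqrt N}\le\frac B{2\sqrt N}.
$$

Finally, $f(0)=e^{-\beta\pi/2}\cosh(\beta\arccos a)\ge\frac12e^{-\beta\arcsin a}$. Case (ii) of Lemma 3 gives

$$
\mathcal R\ge\frac{e^{-\beta\arcsin a}}{16(9+4a\beta)}=\frac{N^{-\gamma(\bar u)}(1+\lambda)^{-4\gamma(\bar u)}}{16(9+4a\beta)}. \tag{B.2}
$$

Since $\bar u\to\rho_0^K$ in the setting of Theorem 2(b), this proves the lower bound in that part.

For part (a), put $x_2=\bar u\lambda$. Then $\beta\arcsin a\le(5\lambda/\pi)(\pi\bar u/2)=5x_2/2$, and $9+4a\beta\le9e^{x_2}$. Hence (B.2) gives $\mathcal R\ge e^{-4x_2}/144$. Combining this with (B.1) and $x=\min\{x_1,x_2\}$ completes the proof of Theorem 2. ∎
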